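# When Multiple-Source Localization Has an Exact Semidefinite Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Squared-range least-squares localization of one source is nonconvex, yet a single semidefinite program (SDP) solves all of its instances, with the data entering only through the cost. We determine when this remains true for several sources. Suppose each source measures ranges to its own anchors, and ranges between sources are measured along the edges of a fixed graph. We prove that an exact SDP formulation, valid for all anchor sets and all measurements, exists if and only if the graph has no edges, or the dimension is one and the graph is a matching. In particular, two sources in the plane with one mutual range and three anchors each have no exact formulation of any size. We also treat the Euclidean distance embedding model, in which the anchors are fixed and affinely span $\Re^r$, all pairs are measured, and the squared distances may be arbitrary real numbers. It has no exact formulation for $6r+6$ or more sources.

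**Index Terms**—Source localization, hidden convexity, semidefinite programming, spectrahedral shadow, sum of squares.

## I. INTRODUCTION

Locating sources from noisy ranges is a basic task in wireless positioning and sensor networks. The least-squares criterion in the squared ranges is popular because of a discovery of Beck, Stoica and Li [3]: for one source it is a generalized trust-region subproblem (GTRS), which has no duality gap [14]. Equivalently, one small SDP is exact for every anchor geometry and every level of noise. Later treatments of this case include [21], [16].

For several sources there are many convex relaxations, among them the SDP of Biswas et al. [5], the sum-of-squares method of Nie [15], and the Lagrangian dual of the rank-constrained Euclidean distance matrix (EDM) problem [18]. Qi, Xiu and Yuan [17] related the last of these to the GTRS for one source and extended it to multiple sources. The available exactness guarantees are conditional. They require, for example, an eigenvalue gap at a dual solution [17], [11], or small noise [8].

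This leaves open whether the conditions reflect the relaxations or the problem. Could a larger or better designed SDP do for two sources what the GTRS does for one? NP-hardness [19] says nothing here, since it needs the number of sources to grow. This paper answers the question. Its contributions are as follows.

(i) We classify the measurement graphs for which one SDP is exact for all anchor sets and all measurements. They are the graphs without edges and, in dimension one only, the matchings (Thm. 4.3). Two sources in the plane already fail, with any fixed number $m\ge3$ of anchors each (Prop. 4.1).

(ii) The failure persists for five fixed anchors shared by both sources, if the anchor measurements may carry arbitrary positive weights (Cor. 5.2).

(iii) For the equally weighted EDM model of [17], with any fixed affinely spanning anchors and arbitrary real data, there is no exact formulation for $6r+6$ or more sources in $\Re^r$ (Thm. 5.3).

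The method goes back to Scheiderer [20], who showed that a semidefinite lift forces certain local limits of nonnegative polynomials to be sums of squares. Refinements and applications appear in [9], [4], [7]; we know of none to localization. The difficulty is that two sources give a very small family of quartics. We find in this family a degenerate minimizer which looks like $t^6+y^4$ in curved coordinates, and apply Scheiderer's idea with unequal weights on the variables.

The model is as follows. Let $G$ be a graph on the sources $\mathbf x_1,\dots,\mathbf x_k\in\Re^r$, with edge set $E$. Source $j$ has a finite list $A_j$ of anchors that affinely span $\Re^r$. Given squared ranges $\rho\ge0$, we minimize

$$
f(x)=\sum_{j=1}^k\sum_{\mathbf a\in A_j}\big(\|\mathbf x_j-\mathbf a\|^2-\rho_{j\mathbf a}\big)^2+\sum_{jl\in E}\big(\|\mathbf x_j-\mathbf x_l\|^2-\rho_{jl}\big)^2. \tag{1}
$$

Let $\mathcal F(G,r)$ be the family of all such objectives. We use the customary notion of an SDP formulation (cf. [13]). A *spectrahedron* is an affine section of a positive semidefinite cone.

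*Definition 1.1:* An *exact formulation* of a family $\mathcal F$ of objectives on $\Re^d$ consists of a spectrahedron $\mathcal S$ and a map $Z:\Re^d\to\mathcal S$ with the following property. For every $f\in\mathcal F$ there is an affine function $\ell_f$ such that $\ell_f(Z(x))=f(x)$ for all $x$, and $\inf_{\mathcal S}\ell_f=\min f$.

The size of $\mathcal S$ is unrestricted, $Z$ need not be continuous, and $\ell_f$ may depend on the data in any way.

Sect. II collects background. Sect. III develops the local obstruction, and Sect. IV proves the classification. Sect. V treats fixed anchors, and Sect. VI concludes.

## II. BACKGROUND ON SEMIDEFINITE FORMULATIONS

We need four tools. The first three are standard in the theory of lifts [10], [20], and we include their short proofs.

Throughout, $U$ denotes a finite-dimensional space of real functions, and $\Sigma(U)$ is the set of finite sums of squares of its elements. If $b=(b_1,\dots,b_N)^T$ is a basis, then $\Sigma(U)=\{b^TAb: A\succeq0\}$. We say that $U$ *certifies* $f$ if $f-\min f\in\Sigma(U)$. This property is unaffected by adding a constant to $f$ or scaling it by a positive number, and we ignore such changes. "SOS" means a sum of squares of polynomials.

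**(a) Certificates.**

*Lemma 2.1:* A family has an exact formulation if and only if one space $U$ certifies all its members.

*Proof:* Suppose an exact formulation is given. After passing to the smallest face of the semidefinite cone that contains $\mathcal S$, we may assume that $\mathcal S$ contains a positive definite matrix. Strong duality then gives $A\succeq0$ with $\ell_f-\min f=\langle A,\cdot\rangle$ on $\mathcal S$. Hence $f(x)-\min f=\|A^{1/2}Z(x)^{1/2}\|^2$, and the entries of $Z^{1/2}$ span a suitable $U$.

Conversely, put $Z(x)=b(x)b(x)^T$, and let $\mathcal S$ consist of the positive semidefinite matrices in the affine hull of the $Z(x)$. If $f-\min f=b^TAb$ with $A\succeq0$, take $\ell_f=\langle A,\cdot\rangle+\min f$. ∎

**(b) Limits and restrictions.**

*Lemma 2.2:*

(i) Suppose $b^\epsilon$ converges pointwise to a vector $b$ of linearly independent functions. If $A_\epsilon\succeq0$ and $(b^\epsilon)^TA_\epsilon b^\epsilon\to g$ pointwise, then $g=b^TAb$ for some $A\succeq0$. In particular, $\Sigma(U)$ is closed under pointwise limits.

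(ii) Let $f$ be a coercive polynomial, and let $g\ge0$ be a polynomial with zero set $V\neq\emptyset$. If $U$ certifies $f+Tg$ for all $T\ge0$, then $U|_V$ certifies $f|_V$.

*Proof:* (i) Choose $N$ points at which the values of $b$ form an invertible matrix $B$. Let $B_\epsilon\to B$ be the corresponding matrices for $b^\epsilon$. Then $B_\epsilon^TA_\epsilon B_\epsilon$ is positive semidefinite with bounded diagonal. So $A_\epsilon$ is bounded, and we take a limit point.

(ii) Coercivity gives $\min(f+Tg)\to\min_Vf$ as $T\to\infty$. Restrict to $V$ and use (i). ∎

**(c) Analytic certificates.**

*Lemma 2.3:* For every space $U$ on $\Re^d$ there is a space $U'$, whose elements are analytic on a common dense open set, that certifies every polynomial of degree at most four certified by $U$.

*Proof:* Let $\mathcal L$ be the linear space of symmetric $A$ for which $g_A:=b^TAb$ is a polynomial of degree at most four. The set

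$$
\{(x,Z): Z\succeq0,\ \langle A,Z\rangle=g_A(x)\ \text{ for all }A\in\mathcal L\}
$$

is semialgebraic and contains $(x,b(x)b(x)^T)$ for every $x$. It therefore contains the graph of a semialgebraic map $x\mapsto Z(x)$. Semialgebraic functions are analytic on a dense open set (see [6] for both facts). For $A\in\mathcal L$ with $A\succeq0$ we have $g_A=\|A^{1/2}Z^{1/2}\|^2$. Let $U'$ be spanned by the entries of $Z^{1/2}$. ∎

**(d) Single-source objectives.** Let $\mathcal P_m$ be the set of polynomials $m\|\mathbf x\|^4+\|\mathbf x\|^2\langle\mathbf c,\mathbf x\rangle+q(\mathbf x)$ with $\deg q\le2$.

*Lemma 2.4:* Let $m\ge r+1$. Up to a constant, every member of $\mathcal P_m$ equals $\sum_{i=1}^m(\|\mathbf x-\mathbf a_i\|^2-\rho_i)^2$ for some affinely spanning anchors and some $\rho_i>0$.

*Proof:* After a translation, the polynomial is $m\|\mathbf x\|^4+\mathbf x^TQ\mathbf x+\langle\mathbf c,\mathbf x\rangle$. For large $\tau$, put $S=(Q+2m\tau I)/4\succ0$ and $\mathbf x_0=-S^{-1}\mathbf c/8$. Since $m-1\ge r$, there are anchors with $\sum\mathbf a_i=0$ and $\sum\mathbf a_i\mathbf a_i^T=S$. With $\rho_i=\|\mathbf a_i\|^2+\tau-2\langle\mathbf a_i,\mathbf x_0\rangle$, the objective is

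$$
m(\|\mathbf x\|^2-\tau)^2+4(\mathbf x-\mathbf x_0)^TS(\mathbf x-\mathbf x_0),
$$

as required. Finally, $\mathbf a_i=O(\sqrt\tau)$ and $\mathbf x_0=O(1/\tau)$, so $\rho_i>0$ for large $\tau$. ∎

## III. A LOCAL OBSTRUCTION

We first show that certificates survive a weighted rescaling about a point. We then give two families of limits that have no certificate.

### A. Weighted Rescaling

Fix analytic coordinates $z=(z_1,\dots,z_d)$ centred at a point $\xi$, and give $z_i$ a positive integer weight $\omega_i$. Write $\delta_\epsilon z=(\epsilon^{\omega_i}z_i)_i$. For a nonzero analytic germ $g$, let $\operatorname{ord}g$ be the least weighted degree in its Taylor series. Let $\operatorname{in}g$, the *initial form*, be the sum of the terms of that degree. Then $\epsilon^{-\operatorname{ord}g}g(\delta_\epsilon z)\to(\operatorname{in}g)(z)$ uniformly on bounded sets as $\epsilon\downarrow0$.

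*Proposition 3.1:* Let $f_0\ge0$ be a quartic polynomial with positive definite quartic part, whose only zero is $\xi$. Suppose that $\operatorname{in}f_0$ is positive away from the origin, and put $\Delta=\operatorname{ord}f_0$. Let $g_j$ be finitely many polynomials of degree at most two, with $0<d_j:=\operatorname{ord}g_j<\Delta$. Define

$$
f_\epsilon=f_0+\sum_j\epsilon^{\Delta-d_j}g_j,\qquad P=\operatorname{in}f_0+\sum_j\operatorname{in}g_j .
$$

If a space $U$ of functions analytic near $\xi$ certifies $f_\epsilon$ for all small $\epsilon>0$, then $P-\min P$ is SOS.

*Proof:* The quartic part of $f_\epsilon$ is fixed and $f_\epsilon\to f_0$ coefficientwise. Hence the minimizers of $f_\epsilon$ tend to $\xi$. Put $|z|=\max_i|z_i|^{1/\omega_i}$. Near $\xi$ we have $f_0\ge c|z|^\Delta$ and $|g_j|\le C|z|^{d_j}$ for positive constants $c,C$. A minimizer satisfies $f_\epsilon\le f_\epsilon(\xi)=0$, which forces $|z|=O(\epsilon)$. Since $\epsilon^{-\Delta}f_\epsilon(\delta_\epsilon z)\to P(z)$ uniformly on bounded sets, we obtain $\epsilon^{-\Delta}\min f_\epsilon\to\min P$.

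Replace $U$ by its germs at $\xi$, and choose a basis $b_1,\dots,b_N$ adapted to the filtration by order. The polynomials $\operatorname{in}b_i$ are then linearly independent. Put $b_i^\epsilon(z)=\epsilon^{-\operatorname{ord}b_i}b_i(\delta_\epsilon z)$, which is defined at any given $z$ for small $\epsilon$. By assumption,

$$
\epsilon^{-\Delta}\big(f_\epsilon(\delta_\epsilon z)-\min f_\epsilon\big)=b^\epsilon(z)^TA_\epsilon b^\epsilon(z)\quad\text{with }A_\epsilon\succeq0 .
$$

By Lemma 2.2(i), $P-\min P$ is a sum of squares of linear combinations of the $\operatorname{in}b_i$. ∎

### B. Two Families of Polynomials

Ahmadi, Dibek and Hall [1] showed that a nonnegative sum of univariate polynomials and a quadratic need not be SOS, already in two variables and degree six. The next lemma is a version of that phenomenon with the monomials and signs we need.

*Lemma 3.2:* For any $a,b>0$ there are $c_1,\dots,c_6$, with $c_3<0$ and $c_6>0$, such that $P-\min P$ is not SOS for

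$$
P=at^6+by^4+c_1t+c_2t^2+c_3t^4+c_4y+c_5y^2+c_6ty .
$$

*Proof:* Up to a constant and positive rescalings of $t$ and $y$, each polynomial

$$
P_T=T(y^2-1)^2+(t^3-t)^2+\tfrac12(1+y)(t+2),\qquad T\ge1,
$$

has the stated form. We have $P_T(t,-1)=(t^3-t)^2$ and $P_T(t,1)=(t^3-t)^2+t+2$. The latter is nonnegative, because $(t^3-t)^2\ge|t|$ for $t\le-2$. Hence $\min P_T\to0$ as $T\to\infty$.

Suppose $P_T-\min P_T=\sum_ih_i^2$ for every $T$. Give $t,y$ the weights $2,3$. Each $h_i$ has weighted degree at most six, so it lies in the span of $1,t,t^2,t^3,y,ty,y^2$, and seven squares suffice. Thus $\phi_i(t):=h_i(t,-1)$ has degree at most three, and $\psi_i(t):=h_i(t,1)-h_i(t,-1)$ has degree at most one. These polynomials stay bounded as $T\to\infty$. In a subsequential limit,

$$
\sum\phi_i^2=(t^3-t)^2,\qquad\sum(\phi_i+\psi_i)^2=(t^3-t)^2+t+2 .
$$

The first equation gives $\phi_i=\gamma_i(t^3-t)$ with constants $\gamma_i$. The second becomes

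$$
2(t^3-t)\sum\gamma_i\psi_i+\sum\psi_i^2=t+2 .
$$

Comparing degrees gives $\sum\gamma_i\psi_i=0$. Then $t+2$ is a sum of squares, which is false. ∎

*Lemma 3.3:* Let $(F_{\alpha\beta})$ be a positive definite $3\times3$ matrix with nonnegative entries, and let $F(z)=\sum_{\alpha,\beta}F_{\alpha\beta}z_\alpha^2z_\beta^2$. There is a quadratic form $Q$ such that $F+Q-\min(F+Q)$ is not SOS.

*Proof:* Regard $(F_{\alpha\beta})$ as the Gram matrix of three independent vectors. Their angles $\varphi_{\alpha\beta}$ lie in $(0,\pi/2]$ and satisfy the strict triangle inequalities. So there are $\theta_\alpha\in(0,\pi/2)$ with $\theta_\alpha+\theta_\beta=\varphi_{\alpha\beta}$ for $\alpha\ne\beta$. Put

$$
q=\sum_\alpha\sqrt{F_{\alpha\alpha}}\cos\theta_\alpha\,z_\alpha^2,\qquad\zeta_\alpha=\big(\sqrt{F_{\alpha\alpha}}\sin\theta_\alpha\big)^{1/2}z_\alpha,
$$

and let $\ell_0=\zeta_1+\zeta_2+\zeta_3$ and $\ell_\alpha=\ell_0-2\zeta_\alpha$. Heron's identity reads $\ell_0\ell_1\ell_2\ell_3=2\sum_{\alpha<\beta}\zeta_\alpha^2\zeta_\beta^2-\sum\zeta_\alpha^4$. With the addition formula for the cosine, it gives

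$$
F=q^2-\ell_0\ell_1\ell_2\ell_3. \tag{2}
$$

The polynomial $P_T=F-2q+1+T\ell_0^2$ equals $(q-1)^2$ on the plane $\ell_0=0$. Hence $\min P_T\to0$ as $T\to\infty$.

Suppose $P_T-\min P_T=\sum_{i=1}^{10}h_i^2$ for every $T$, where necessarily $\deg h_i\le2$. The homogeneous quadratic parts $q_i$ of the $h_i$ are bounded, since $\sum q_i^2=F$. The restrictions of the $h_i$ to the plane are bounded too. Pass to a subsequential limit of both.

The limiting restrictions have sum of squares $(q-1)^2$, so they vanish on the ellipse $q=1$ in the plane. They therefore equal $\gamma_i(q-1)$, with $\sum\gamma_i^2=1$. Hence $q_i=\gamma_iq+\ell_0L_i$ for linear forms $L_i$. Substituting in (2) and dividing by $\ell_0$ yields

$$
-\ell_1\ell_2\ell_3=2q\sum\gamma_iL_i\qquad\text{on the plane }\ell_0=0 .
$$

The left side is a nonzero product of real linear forms there, so it cannot have the definite factor $q$. ∎

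## IV. CLASSIFICATION OF THE MEASUREMENT GRAPHS

We treat the two minimal obstructions first, and then deduce the general result.

### A. Two Sources in the Plane

*Proposition 4.1:* Let $r=2$ and $m\ge3$. No space $U$ certifies all the objectives

$$
\phi_1(\mathbf x_1)+\phi_2(\mathbf x_2)+(\|\mathbf x_1-\mathbf x_2\|^2-\rho)^2,\qquad\phi_1,\phi_2\in\mathcal P_m,\quad\rho\ge0. \tag{3}
$$

*Proof:* Suppose $U$ does. By Lemma 2.3 we may assume that $U$ is analytic near a point $\xi=(\xi_1,\xi_2)$ with $\xi_1\ne\xi_2$. Put

$$
\kappa=\sqrt{48/m}\in(0,4],\qquad\theta=(1-\kappa)/3\in[-1,1/3).
$$

Up to positive factors, the family (3) is invariant under similarities of the plane. So we may assume $\xi_1=-\xi_2=(-3/\kappa,0)$. Write $\mathbf x_j=\xi_j+\mathbf h_j$ with

$$
\mathbf h_1=(t+p,\ y+q),\qquad\mathbf h_2=(t-p,\ y-q),\qquad s:=p^2+q^2 .
$$

*Step 1: a degenerate instance.* Define

$$
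\begin{aligned}
f_0={}&\tfrac12\big(\|\mathbf h_1\|^4+\|\mathbf h_2\|^4\big)+(t+p)\|\mathbf h_1\|^2-(t-p)\|\mathbf h_2\|^2\\
&+\frac1{2m}\|\mathbf x_1-\mathbf x_2\|^4+\frac{18p}{\kappa}-\frac{27}{2\kappa^2}.
\end{aligned}
$$

Then $2mf_0$ has the form (3) with $\rho=0$. We have $1/(2m)=\kappa^2/96$ and $\|\mathbf x_1-\mathbf x_2\|^2=4(s-6p/\kappa+9/\kappa^2)$. Expanding gives

$$
\begin{aligned}
f_0={}&(t^2+y^2+s)^2+4(tp+yq)^2+6t^2p+2y^2p+4tyq\\
&+2(1-\kappa)ps+\tfrac{\kappa^2}6s^2+9p^2+3q^2 .
\end{aligned}
$$

Introduce

$$
u=3p+t^2+\tfrac13y^2+\theta s,\qquad v=q+\tfrac23ty .
$$

Since $(t^2+y^2)^2=(t^2+y^2/3)^2+\frac43t^2y^2+\frac89y^4$, completing the squares yields

$$
\begin{aligned}
f_0={}&u^2+3v^2+\tfrac89y^4+4(tp+yq)^2\\
&+2\big[(1-\theta)t^2+(1-\tfrac\theta3)y^2\big]s+\big(1+\tfrac{\kappa^2}6-\theta^2\big)s^2 .
\end{aligned}\tag{4}
$$

All coefficients in (4) are positive. At a zero of $f_0$ we have $s=0$ and $y=0$, and then $u=0$ gives $t=0$. So $\xi$ is the only zero.

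*Step 2: initial forms.* The functions $(t,y,u,v)$ are analytic coordinates at $\xi$. Give them the weights $(2,3,6,6)$. Then $\operatorname{in}p=-t^2/3$ has order four, and $\operatorname{in}q=-2ty/3$ has order five. By (4), $\operatorname{ord}f_0=12$ and

$$
\operatorname{in}f_0=u^2+3v^2+\tfrac89y^4+\tfrac{6-2\theta}9t^6 .
$$

Consider the following perturbations.

| $g$ | $t$ | $t^2+p^2$ | $9s$ | $y$ | $y^2+q^2$ | $ty+pq$ |
|---|---|---|---|---|---|---|
| $\operatorname{in}g$ | $t$ | $t^2$ | $t^4$ | $y$ | $y^2$ | $ty$ |
| $\operatorname{ord}g$ | 2 | 4 | 8 | 3 | 6 | 5 |

Each of them, except $9s$, is a polynomial in $\mathbf x_1$ plus a polynomial in $\mathbf x_2$, both of degree at most two. It can therefore be absorbed in $\phi_1$ and $\phi_2$. The function $s$ differs from $\|\mathbf x_1-\mathbf x_2\|^2/4$ by an affine function. So adding a negative multiple of $s$ amounts to increasing $\rho$.

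*Step 3: the contradiction.* Take $c_1,\dots,c_6$ from Lemma 3.2 with $a=(6-2\theta)/9$ and $b=8/9$. Let $g_j$ be $c_j$ times the $j$th perturbation in the table. Since $c_3<0$, every $2mf_\epsilon$ has the form (3). By Prop. 3.1, $u^2+3v^2+P(t,y)-\min P$ is SOS. Setting $u=v=0$ contradicts Lemma 3.2. ∎

### B. Three Sources on the Line

*Proposition 4.2:* No space $U$ on $\Re^3$ certifies all the polynomials

$$
\phi_1(x_1)+\phi_2(x_2)+\phi_3(x_3)+\beta x_1x_2+\beta'x_2x_3, \tag{5}
$$

where the $\phi_j$ are monic quartics and $\beta,\beta'\ge0$.

*Proof:* Suppose $U$ does. The family is translation invariant, so by Lemma 2.3 we may assume that $U$ is analytic near the origin. Write $(x_1,x_2,x_3)=(y,\ p+t,\ p-t)$ and $u=3p+t^2+p^2/3$. Then

$$
\begin{aligned}
f_0&:=x_1^4+x_2^4+x_3^4+2(x_2^3+x_3^3)+\tfrac92(x_2+x_3)^2\\
&=y^4+2u^2+\tfrac{32}3t^2p^2+\tfrac{16}9p^4 .
\end{aligned}
$$

This has the form (5) with $\beta=0$ and $\beta'=9$, and it vanishes only at the origin. Give $(t,y,u)$ the weights $(2,3,6)$. Then $\operatorname{in}p=-t^2/3$ and

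$$
\operatorname{in}f_0=2u^2+y^4+\tfrac{32}{27}t^6 .
$$

The perturbations $t,\ t^2+p^2,\ 9p^2,\ y,\ y^2,\ y(p+t)$ have the initial forms $t,\ t^2,\ t^4,\ y,\ y^2,\ ty$. Multiply them by the $c_j$ of Lemma 3.2. For small $\epsilon$, the resulting $f_\epsilon$ has the form (5), with $\beta'$ close to $9$ and with $\beta>0$ because $c_6>0$. Prop. 3.1, followed by setting $u=0$, contradicts Lemma 3.2. ∎

### C. The General Case

*Theorem 4.3:* The family $\mathcal F(G,r)$ has an exact formulation if and only if either

(a) $G$ has no edges, or

(b) $r=1$ and every vertex of $G$ has degree at most one.

When $k=2$, $r\ge2$ and the two sources are adjacent, there is no exact formulation even for the instances with exactly $m$ anchors per source, for any fixed $m\ge r+1$.

*Proof:* We use Lemma 2.1 throughout.

*Sufficiency.* The objective splits over the components of $G$, so we may treat one component at a time.

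For an isolated source, the objective is a quadratic function $\Phi(\mathbf x,x_0)$ restricted to $x_0=\|\mathbf x\|^2$. By [14, Thm. 3.2], there is $\mu$ such that $\Phi+\mu(\|\mathbf x\|^2-x_0)$ is convex and is stationary at a global minimizer of the constrained problem. Hence the span of $1$, $\|\mathbf x\|^2$ and the coordinates of $\mathbf x$ certifies the objective.

For a single edge with $r=1$, $f-\min f$ is a nonnegative quartic in two variables. By Hilbert's theorem [12], it is a sum of squares of polynomials of degree at most two.

*Necessity for $r\ge2$.* Let $12\in E$, and suppose $U$ certifies $\mathcal F(G,r)$. Let $V$ be the subspace on which $\mathbf x_1,\mathbf x_2\in\Re^2\times\{0\}$ and $\mathbf x_j=0$ for $j\ge3$. Let $g$ be the squared distance to $V$. It is a sum of quadratics in the individual sources. By Lemma 2.4, adding $Tg$ to an instance gives an instance with the same numbers of anchors. By Lemma 2.2(ii), $U|_V$ certifies the restriction of every instance to $V$.

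Set $\rho=0$ on all edges other than $12$. If source $j\in\{1,2\}$ has $n_j$ other neighbours, these edges contribute $n_j\|\mathbf x_j\|^4$ on $V$. Fix $m\ge r+1+\max(n_1,n_2)$, and give source $j$ exactly $m-n_j$ anchors. By Lemma 2.4, the restrictions then include all the objectives (3). This contradicts Prop. 4.1. For $k=2$ we have $n_1=n_2=0$, which proves the last assertion.

*Necessity for $r=1$.* Let $12,23\in E$, and suppose $U$ certifies $\mathcal F(G,1)$. Give each source $m$ anchors. Set $\rho_{12}=m\beta/4$, $\rho_{23}=m\beta'/4$, and $\rho=0$ on the other edges. By Lemma 2.4, for any polynomial $P$ of the form (5), the anchor data can be chosen so that

$$
\frac fm=P+\sum_{j>3}x_j^4+\frac1m\sum_{jl\in E}(x_j-x_l)^4
$$

up to a constant. The last term decreases to zero as $m\to\infty$, so the minimum of the right side tends to $\min P$. By Lemma 2.2(i), the restriction of $U$ to $\{x_j=0,\ j>3\}$ certifies $P$. This contradicts Prop. 4.2. ∎

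Two remarks help to place this result.

(R1) Outside cases (a) and (b), no fixed level of a sum-of-squares hierarchy with data-independent multipliers is exact. For example, there is no $N$ such that $(1+\|x\|^2)^N(f-\min f)$ is SOS for all instances. Otherwise the polynomials of degree at most $N+2$, divided by $(1+\|x\|^2)^{N/2}$, would certify the family.

(R2) The theorem concerns worst-case data. In the instances of Prop. 4.1, the measured distance between the sources is close to zero while the fitted distance is not. There is thus no conflict with exactness under small noise. Nor is the theorem a hardness result, since for fixed $k$ and $r$ the problem has a bounded number of variables.

## V. THE CASE OF FIXED ANCHORS

In Thm. 4.3 one spectrahedron must serve all anchor positions, as it does for the GTRS. We now fix anchors $\mathbf a_1,\dots,\mathbf a_m$ that affinely span $\Re^r$ and are seen by every source. The formulation may then depend on them arbitrarily.

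Let $\mathcal D_k$ be the family of objectives

$$
f(x)=\sum_{j=1}^k\sum_{i=1}^m\big(\|\mathbf x_j-\mathbf a_i\|^2-D_{ji}\big)^2+\sum_{j<l}\big(\|\mathbf x_j-\mathbf x_l\|^2-D'_{jl}\big)^2 \tag{6}
$$

with arbitrary real data $D,D'$. This is the embedding model of [17] for $k$ sources: it seeks the nearest EDM of embedding dimension at most $r$ whose anchor block is prescribed.

### A. The Role of the Weights

Symmetric anchors can restore exactness for a few sources. The following observation uses the usual argument of quadratic matrix programming [2], and is included for contrast.

*Proposition 5.1:* If $\sum\mathbf a_i=0$, $\sum\mathbf a_i\mathbf a_i^T$ is a multiple of $I$, and $k\le r$, then $\mathcal D_k$ has an exact formulation.

*Proof:* Let $X=[\mathbf x_1,\dots,\mathbf x_k]$. Up to a constant, $f=\Phi(X^TX)+\langle C,X^TX\rangle+\langle B,X\rangle$, where the convex quadratic form $\Phi$ does not depend on the data. Minimize $\sigma+\langle C,W\rangle+\langle B,X\rangle$ over the spectrahedron

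$$
\{(X,W,\sigma): W\succeq X^TX,\ \sigma\ge\Phi(W)\}.
$$

A feasible $X$ equals $KW^{1/2}$ for a contraction $K\in\Re^{r\times k}$. Since $k\le r$, $K$ is a convex combination of matrices with orthonormal columns. Replacing $K$ by a suitable one of them gives $X^TX=W$ without increasing the cost. ∎

Thus two sources and a regular pentagon of anchors have an exact formulation when the weights are equal. It disappears when the weights may vary.

*Corollary 5.2:* Let the anchors be the vertices of a regular pentagon in $\Re^2$, and let $k=2$. Allow an arbitrary positive weight on each source–anchor term of (6). The resulting family has no exact formulation, even for nonnegative data.

*Proof:* Place the anchors at the fifth roots of unity, and work modulo constants. The $\|\mathbf x-\mathbf a_i\|^2$ span the space generated by $\|\mathbf x\|^2$ and the linear forms. Modulo that space, $\|\mathbf x-\mathbf a_i\|^4$ equals

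$$
\|\mathbf x\|^4-4\|\mathbf x\|^2\langle\mathbf a_i,\mathbf x\rangle+4\langle\mathbf a_i,\mathbf x\rangle^2 .
$$

These five classes are independent, because $1,\cos\vartheta,\sin\vartheta,\cos2\vartheta,\sin2\vartheta$ are independent on the five vertices. Hence the linear map

$$
(w,\sigma)\mapsto\sum_i\big(w_i\|\mathbf x-\mathbf a_i\|^4-2\sigma_i\|\mathbf x-\mathbf a_i\|^2\big)
$$

is onto the eight-dimensional span of $\mathcal P_5$. It sends $w_i=1$, $\sigma_i=2$ to $5\|\mathbf x\|^4$. So every member of $\mathcal P_5$ near $5\|\mathbf x\|^4$ is a single-source objective with positive weights $w_i$ and positive squared ranges $\sigma_i/w_i$.

Now repeat the proof of Prop. 4.1 with $m=5$. The analytic points are dense, so we may take $\xi$ as close to the origin as we wish. In the original coordinates, the single-source parts of the degenerate instance tend to $5\|\mathbf x\|^4$ as $\xi\to0$. For small $\xi$ and then small $\epsilon$, all the instances used in that proof belong to the weighted family. ∎

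### B. The Euclidean Distance Embedding Model

With equal weights, no choice of anchors helps once there are enough sources.

*Theorem 5.3:* For any fixed anchors that affinely span $\Re^r$ and any $k\ge6r+6$, the family $\mathcal D_k$, with arbitrary real data, has no exact formulation.

*Proof:* Suppose $U$ certifies $\mathcal D_k$. By Lemma 2.3 we may assume that $U$ is analytic on a dense open set.

Since the anchors span affinely, changing the data in (6) adds an arbitrary combination of the inner products $\langle\mathbf x_j,\mathbf x_l\rangle$, including $j=l$, and an arbitrary linear function. We call these terms *free*.

*Step 1: a subspace of displacements.* Let $\xi$ be a configuration of the sources at which $U$ is analytic; it is specified further in Step 3. List all $n=m+k$ points, anchors included, as $\xi_1,\dots,\xi_n$, with the origin at their centroid. Put $S=\sum\xi_i\xi_i^T$.

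Choose three disjoint groups $G_1,G_2,G_3$ of $2r+2$ sources each. By the Borsuk–Ulam theorem, an odd continuous map from the unit sphere of $\Re^{2r+2}$ to $\Re^{2r+1}$ has a zero. So there are numbers $w_i$ such that, for each $\alpha$,

$$
\sum_{i\in G_\alpha}w_i^2=1,\quad\sum_{i\in G_\alpha}w_i=0,\quad\sum_{i\in G_\alpha}w_i\xi_i=0,\quad\sum_{i\in G_\alpha}w_i^3\xi_i=0. \tag{7}
$$

Let $V$ consist of the configurations $\xi+\mathbf h$ with $\mathbf h_i=w_i\nu_\alpha$ for $i\in G_\alpha$ and $\mathbf h_i=0$ otherwise, where $\nu_1,\nu_2,\nu_3\in\Re^r$ are arbitrary. The squared distance to $V$ is

$$
\sum_i\|\mathbf h_i\|^2-\sum_\alpha\Big\|\sum_{i\in G_\alpha}w_i\mathbf h_i\Big\|^2,
$$

which is free. By Lemma 2.2(ii), $U|_V$ certifies the restriction of every instance to $V$. Each $\langle\nu_\alpha,\nu_\beta\rangle$ is the restriction of a free term.

*Step 2: the restricted objective.* Write $\xi_{ij}=\xi_i-\xi_j$ and $\mathbf h_{ij}=\mathbf h_i-\mathbf h_j$. Modulo free terms, (6) equals

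$$
\sum_{i<j}\big(4\langle\xi_{ij},\mathbf h_{ij}\rangle^2+4\langle\xi_{ij},\mathbf h_{ij}\rangle\|\mathbf h_{ij}\|^2+\|\mathbf h_{ij}\|^4\big).
$$

On $V$ we have $\sum\xi_i=0$, $\sum\mathbf h_i=0$ and $\sum\xi_i\mathbf h_i^T=0$. Expanding with these relations gives

$$
\begin{aligned}
\sum_{i<j}\langle\xi_{ij},\mathbf h_{ij}\rangle^2&=n\sum_i\langle\xi_i,\mathbf h_i\rangle^2+\sum_i\mathbf h_i^TS\mathbf h_i=\sum_\alpha\nu_\alpha^TM_\alpha\nu_\alpha,\\
\sum_{i<j}\langle\xi_{ij},\mathbf h_{ij}\rangle\|\mathbf h_{ij}\|^2&=n\sum_i\langle\xi_i,\mathbf h_i\rangle\|\mathbf h_i\|^2=0,\\
\sum_{i<j}\|\mathbf h_{ij}\|^4&=n\sum_\alpha\kappa_\alpha\|\nu_\alpha\|^4+\Big(\sum_\alpha\|\nu_\alpha\|^2\Big)^2+2\sum_{\alpha,\beta}\langle\nu_\alpha,\nu_\beta\rangle^2=:H(\nu).
\end{aligned}
$$

Here $M_\alpha=S+n\sum_{i\in G_\alpha}w_i^2\xi_i\xi_i^T$ and $\kappa_\alpha=\sum_{i\in G_\alpha}w_i^4>0$. The cubic term vanishes by the last equation in (7).

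Let $\lambda_\alpha$ be the least eigenvalue of $M_\alpha$, with unit eigenvector $\mathbf e_\alpha$. Then

$$
f_0(\nu)=4\sum_\alpha\nu_\alpha^T(M_\alpha-\lambda_\alpha I)\nu_\alpha+H(\nu)
$$

is the restriction of an instance. It is nonnegative and vanishes only at $\nu=0$.

*Step 3: the choice of $\xi$.* We arrange that each $\lambda_\alpha$ is simple and that $\langle\mathbf e_\alpha,\mathbf e_\beta\rangle\ne0$ for all $\alpha,\beta$. For $r=1$ this is automatic.

For $r\ge2$, fix $k$ points that affinely span $\Re^{r-1}\times\{0\}$ and dilate them by a large factor $R$. Take the sources within unit distance of the dilated points, at a configuration where $U$ is analytic. Let $\mathbf e$ be the last coordinate vector. There are constants $c,C>0$, independent of $R$ and $w$, such that for large $R$,

$$
\mathbf e^TM_\alpha\mathbf e\le C,\qquad\mathbf v^TM_\alpha\mathbf v\ge\mathbf v^TS\mathbf v\ge cR^2\|\mathbf v\|^2\quad\text{for }\mathbf v\perp\mathbf e .
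$$

So $\lambda_\alpha\le C$, and all other eigenvalues of $M_\alpha$ are at least $cR^2$. Expanding $\mathbf e$ in eigenvectors gives $\langle\mathbf e,\mathbf e_\alpha\rangle^2\ge1-C/(cR^2)$. Both requirements follow for large $R$.

*Step 4: the contradiction.* Write $\nu_\alpha=z_\alpha\mathbf e_\alpha+\eta_\alpha$ with $\eta_\alpha\perp\mathbf e_\alpha$. Give $z_\alpha$ weight one and the coordinates of $\eta_\alpha$ weight two. Then $\operatorname{in}f_0$ is a positive definite quadratic form in $\eta$ plus $F(z)=\sum F_{\alpha\beta}z_\alpha^2z_\beta^2$, where

$$
(F_{\alpha\beta})=n\operatorname{Diag}(\kappa_1,\kappa_2,\kappa_3)+\big(1+2\langle\mathbf e_\alpha,\mathbf e_\beta\rangle^2\big)_{\alpha,\beta}.
$$

This matrix is positive definite with positive entries. Moreover,

$$
\operatorname{in}\langle\nu_\alpha,\nu_\beta\rangle=\langle\mathbf e_\alpha,\mathbf e_\beta\rangle z_\alpha z_\beta ,
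$$

so every quadratic form $Q(z)$ is a sum of initial forms of free perturbations. Apply Prop. 3.1 and set $\eta=0$. It follows that $F+Q-\min(F+Q)$ is SOS for every $Q$, contrary to Lemma 3.3. ∎

The theorem has a geometric reading. Let $Y$ range over the EDMs of order $m+k$ that have embedding dimension at most $r$ and the prescribed anchor block. The objective $\|Y-D\|^2/2$ is affine in $(Y,\|Y\|^2)$. Hence, for $k\ge6r+6$, the closed convex hull of these pairs is not a linear image of a spectrahedron. In particular, no finite collection of data-independent semidefinite constraints, with or without auxiliary variables, can strengthen the convexification behind the Lagrangian dual of [17] so that it is exact for all real $D$.

## VI. CONCLUSION

When one SDP must serve all anchors and all measurements, the hidden convexity of squared-range localization ends with the first range measured between two sources. The only exception is the case of disjoint pairs on a line. For fixed anchors, it also fails for two sources and a regular pentagon under arbitrary weights, and for $6r+6$ sources under equal weights and arbitrary real data.

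We have not determined the exact threshold for fixed common anchors and equal weights. By Prop. 5.1, at least $r$ sources can be handled when the anchors are isotropic, and by Thm. 5.3, $6r+6$ sources never can. It also remains open whether Thm. 5.3 holds for nonnegative data, since its proof uses penalties that may make some squared distances negative.
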